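# The Optimal Price of Comparator Movement in Gradient-Variation Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Two recent reductions turn an optimistic regret bound into a gradient-variation bound using one gradient per round. For a comparator class of complexity $C$, they pay $\sqrt{CP_T}$ or $\sqrt{CS_T}$ on top of $\sqrt{CV_T}$. Here $V_T$ is the gradient variation, and $P_T$ and $S_T$ are the comparator's path length and squared path length. We show that both charges can be reduced polynomially, and that neither can be removed. When movement dominates variation and complexity, the optimal rates are
$$\Theta\big(\sqrt C\,V_T^{1/5}P_T^{3/10}\big)\qquad\text{and}\qquad\Theta\big(\sqrt C\,V_T^{1/8}S_T^{3/8}\big).$$
One black-box reduction attains both rates, and matching lower bounds hold for all randomized learners in high dimension. The rates are tight up to constants for globally smooth losses, and up to one logarithm for losses that are smooth only on the domain. The first rate is already the minimax cost of combining two base learners.

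## 1 Introduction

In online convex optimization, a learner picks points $x_1,\dots,x_T$ from a convex set $\mathcal X$. After picking $x_t$, it pays $f_t(x_t)$ and sees the single gradient $\nabla f_t(x_t)$. Its regret against a comparator sequence $u=u_{1:T}$ is
$$\mathrm{Reg}_T(u)=\sum_{t=1}^T f_t(x_t)-\sum_{t=1}^T f_t(u_t).$$
For smooth convex losses and a fixed comparator, the optimal regret has order $\sqrt{V_T}$ (Chiang et al., 2012), where
$$V_T=\sum_{t=2}^T\sup_{x\in\mathcal X}\|\nabla f_t(x)-\nabla f_{t-1}(x)\|^2 .$$
We ask how much more must be paid when the comparator moves. We measure movement by
$$P_{T,q}(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|^q,\qquad P_T=P_{T,1},\qquad S_T=P_{T,2}.$$

**Optimistic-to-Gradient-Variation Reductions.** An optimistic algorithm receives a hint $m_t$ before each linear loss $\ell_t$. Its regret has order $\sqrt{C\sum_t\|\ell_t-m_t\|^2}$, where $C$ is the complexity of the comparator class. Yu and Zhao (2026) obtain gradient-variation bounds by feeding such an algorithm a corrected gradient. They state their theorem for $C\asymp1+P_T$. With the strength of the correction tuned, their proof gives $O(\sqrt{C(1+V_T+P_T)})$ for any class. Zhao et al. (2026) obtain $O(C+\sqrt{C(1+V_T+S_T)})$ when smoothness extends beyond $\mathcal X$.

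**Online Ensembles.** Complexity and movement are different quantities. The trajectories of $N$ base learners form a class of complexity $\ln N$, however far they move. With an extra gradient query per round, made after the advice arrives, a meta learner has regret $O(\sqrt{V_T\ln N}+\ln N)$ (Zhao et al., 2020, Theorem 2). One-gradient ensembles instead control the movement of their base learners (Zhao et al., 2024; Yu and Zhao, 2026).

**Our Contributions.** For budgets $V_T\le V$ and $P_{T,q}\le P$, with $1\le V\le P$ and $1\le C\le P$, define
$$k_\star=(P/V)^{1/(6-q)},\qquad \mathcal R_q=\sqrt{CVk_\star^3}=\sqrt{CV}\,(P/V)^{3/(12-2q)}. \tag{1}$$

- We give a black-box reduction with regret $O(\mathcal R_q)$ for every $q\in[1,2]$.
- We prove a matching lower bound. For $q>2$, no bound in terms of $(C,V,P)$ alone exists.
- We show that combining $N\le 2^V$ base learners of path length $P$ has minimax regret $\Theta(V^{1/5}P^{3/10}\sqrt{\ln N})$. This rate can be attained without knowing $V$ or $P$.

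**Table 1.** Regret when the movement budget exceeds $V$ and $C$.

| Work | Path length $P$ | Squared path length $S$ | Smoothness |
|---|---|---|---|
| Yu and Zhao (2026) | $\sqrt{CP}$ | – | On $\mathcal X$ |
| Zhao et al. (2026) | $\sqrt{CP}$ | $\sqrt{CS}$ | Extended |
| **Upper bound** (Corollary 1) | $\sqrt C\,V^{1/5}P^{3/10}$ | $\sqrt C\,V^{1/8}S^{3/8}$ | Global, or on $\mathcal X$ with one logarithm |
| **Lower bound** (Theorem 2) | $\sqrt C\,V^{1/5}P^{3/10}$ | $\sqrt C\,V^{1/8}S^{3/8}$ | Global |

**Organization.** Section 2 fixes the model and reviews earlier techniques. Section 3 develops a new gradient correction, and Section 4 builds the reduction on it. Section 5 gives the lower bound, Section 6 treats ensembles, and Section 7 concludes. The appendices contain the full proofs.

## 2 Preliminaries

### 2.1 Notation, Assumptions, and Definitions

Norms are Euclidean unless stated otherwise, and $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$. We write $r_+=\max\{r,0\}$ and $\mathcal D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Asymptotic notation hides absolute constants only.

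**Assumption 1 (Boundedness).** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, has nonempty interior, and has diameter at most $1$. All gradients on $\mathcal X$ have norm at most $1$.

**Assumption 2 (Smoothness).** Every $f_t$ is convex and has a $1$-Lipschitz gradient on $\mathcal X$.

Both assumptions hold throughout. Other constants are handled by rescaling, and a domain without interior is handled in its affine hull. We call the losses *globally smooth* if Assumption 2 holds on all of $\mathbb R^d$.

Each round may begin with *side information*, such as a context or the advice of base learners. The comparator class $\mathcal U\subseteq\mathcal X^T$ may depend on it.

**Definition 1 (Optimistic Learner).** Let $(\mathcal A_\lambda)_{\lambda>0}$ be deterministic algorithms. In round $t$, each sees the side information and a hint $m_t$, outputs $y_t\in\mathcal X$, and then receives a vector $\ell_t$. The family has *complexity $C$ on $\mathcal U$* if, for all inputs and all $u\in\mathcal U$,
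$$\sum_{t=1}^T\langle\ell_t,y_t-u_t\rangle\le\frac C\lambda+\lambda\sum_{t=1}^T\|\ell_t-m_t\|^2. \tag{2}$$

A bound $\sqrt{C\sum_t\|\ell_t-m_t\|^2}$ implies (2). An additive term in (2) would appear, doubled, in our upper bounds.

### 2.2 Review of Existing Approaches

With the previous gradient as the hint, the task is to control $\|\nabla f_t(x_t)-\nabla f_t(x_{t-1})\|^2$.

**Correction-type Analysis.** Yu and Zhao (2026) add $\gamma(x_t-x_{t-1})$ to the gradient. This creates the negative term $-\frac\gamma2\sum_t\|x_t-x_{t-1}\|^2$, as in the RVU property of Syrgkanis et al. (2015). It costs $O(\gamma(1+P_T))$.

**Bregman-type Analysis.** Following Yan et al. (2024), Zhao et al. (2026, Theorem 1) use the term $-\mathcal D_{f_t}(u_t,x_t)$ that linearization discards, and they pay $S_T$. Their result also covers unbounded domains and variation measured along the comparator. We do not treat those settings.

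**Averaging.** Playing a running average creates the term $-\mathcal D_f(x_{t-1},x_t)$. This idea comes from accelerated online-to-batch conversions for a fixed objective (Cutkosky, 2019; Joulani et al., 2020). For changing objectives, Kamijima et al. (2026) accelerate the tracking of the minimum, and Madden et al. (2021) prove tracking lower bounds under strong convexity. Our benchmark is instead an arbitrary comparator class, accessed through a black box.

## 3 A General Method for Long-Range Negative Movement

We modify the corrected gradient of Yu and Zhao in two ways. First, we measure movement against an average over roughly $k$ rounds, where $k\ge1$ is an integer:
$$a_0=y_1,\qquad e_t=y_t-a_{t-1},\qquad a_t=a_{t-1}+e_t/k,\qquad M=\sum_{t=1}^T\|e_t\|^2. \tag{3}$$
Second, we let the correction look one round ahead. A vector $g_t$ is replaced by
$$\ell_t=g_t+\beta(e_t-e_{t+1}). \tag{4}$$

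The vector $\ell_t$ is known only after $y_{t+1}$ has been chosen. We handle this delay by interleaving, as in Weinberger and Ordentlich (2002). One copy of $\mathcal A_\lambda$ supplies $y_t$ in odd rounds, and another supplies it in even rounds. Each copy gets $(m_t,\ell_t)$ in its own rounds and $(0,0)$ in the others. A copy therefore needs $\ell_t$ only when it has to produce $y_{t+2}$.

**Proposition 1.** *Let $0<\beta\le1/(16\lambda)$ and*
$$H_k(u)=\sum_{t=2}^T\min\big\{\|u_t-u_{t-1}\|,\ k\|u_t-u_{t-1}\|^2\big\}.$$
*For all vectors $g_t$, all hints $m_t$ and all $u\in\mathcal U$,*
$$\sum_{t=1}^T\langle g_t,y_t-u_t\rangle\le\frac{2C}\lambda+2\lambda\sum_{t=1}^T\|g_t-m_t\|^2-\frac\beta{4k}M+\beta H_k(u).$$

*Proof Sketch.* Summation by parts turns the correction into $\beta\sum_t\langle e_t,(y_t-y_{t-1})-(u_t-u_{t-1})\rangle$. The part involving $y$ is a positive quadratic form in $e$. The comparator enters only through its increments, so small increments are charged quadratically. See Appendix A. ∎

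**A Simple Example.** Take $k=1$ and $\beta=16\lambda\le1$. Play $x_t=y_t$, with $g_t=\nabla f_t(x_t)$, $m_t=g_{t-1}$ and $g_0=0$. Then $\sum_t\|g_t-m_t\|^2\le1+2V_T+2M$, so
$$\mathrm{Reg}_T(u)\le 2C/\lambda+\lambda(2+4V_T+16S_T).$$
This already gives a squared-path-length reduction with smoothness on $\mathcal X$ alone. The polynomial improvement comes from taking $k$ large.

## 4 An Optimal Optimistic-to-Gradient-Variation Reduction

For large $k$, the negative term in Proposition 1 is too weak to cancel the gradient differences directly. We therefore correct the decision as well. Averaging it with $x_{t-1}$ cancels the gradient differences, but makes the learner lag whenever its decisions are going downhill. A small weight on a local learner $v_t$ pays for this lag.

Let $\kappa=1$ for globally smooth losses, and $\kappa=1+\lceil2\log_2k\rceil$ otherwise. Define the blocks $I_j=\{(j-1)k+1,\dots,jk\}$ and the anchors $b_j=a_{(j-1)k}$.

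> **Algorithm 1: Reduction with Corrected Gradient and Corrected Decision**
>
> **Require:** an integer $k\ge1$ and $0<\lambda\le k/(1024\kappa)$.
>
> **Initialize:** $p=12\kappa\lambda$, $\beta=2^{15}\kappa^2\lambda/k^2$, $g_0=0$, and two copies of $\mathcal A_\lambda$.
>
> In round $t$, the $i$-th round of block $I_j$:
>
> 1. Get $y_t$ from the active copy, using the hint $g_{t-1}$, and update (3). If $t=1$, set $x_0=y_1$. Otherwise send $\ell_{t-1}$ from (4) to the other copy.
> 2. Set $v_t=\Pi_{\mathcal X}\Big[b_j-\frac{k^2}{6\kappa(k+i)}\big(g_{t-1}+\sum_{s\in I_j,\,s<t}g_s\big)\Big]$.
> 3. Play $x_t=\dfrac{y_t+p\,x_{t-1}+(p/k)\,v_t}{1+p+p/k}$ and observe $g_t=\nabla f_t(x_t)$.

**Proposition 2.** *For any sequence $y_{1:T}$ in $\mathcal X$, Steps 2 and 3 ensure*
$$\sum_{t=1}^T\langle g_t,x_t-y_t\rangle+2\lambda\sum_{t=1}^T\|g_t-g_{t-1}\|^2\le27\lambda k^3V_T+381\kappa^2\lambda+\frac\beta{4k}M.$$

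Adding the two propositions cancels both $M$ and the gradient differences.

**Theorem 1.** *If the optimistic learner has complexity $C$ on $\mathcal U$, then for every $u\in\mathcal U$ Algorithm 1 satisfies*
$$\mathrm{Reg}_T(u)\le\sum_{t=1}^T\langle g_t,x_t-u_t\rangle\le\frac{2C}\lambda+27\lambda k^3V_T+2^{15}\kappa^2\lambda\Big(1+\frac{H_k(u)}{k^2}\Big).$$

A longer window makes variation more expensive and movement cheaper. Balancing the two gives (1).

**Corollary 1.** *Let $q\in[1,2]$, $1\le V\le P$ and $1\le C\le P$. Run Algorithm 1 with $k=\lceil k_\star\rceil$ and $\lambda=(1024\kappa)^{-1}\sqrt{C/(Vk_\star^3)}$. If $V_T\le V$, then every $u\in\mathcal U$ with $P_{T,q}(u)\le P$ satisfies*
$$\mathrm{Reg}_T(u)\le\sum_{t=1}^T\langle g_t,x_t-u_t\rangle=O(\kappa\,\mathcal R_q).$$

The proofs are in Appendix B. For globally smooth losses, the improvement over the earlier rows of Table 1 is a factor $(P/V)^{1/5}$ or $(S/V)^{1/8}$.

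## 5 Gradient-Variation Lower Bounds

The next theorem shows that this trade-off is unavoidable. It applies to every learner, including one that knows the distribution of instances and ignores the black box.

**Theorem 2.** *Let $q\in[1,2]$, $1\le V\le P$, $1\le C\le P$ and $T\ge3Vk_\star^6$. There are a Euclidean ball of dimension $\mathrm{poly}(T)$, an optimistic learner, and a distribution over oblivious instances such that:*

1. *In every instance, the losses are globally smooth and $V_T\le V$.*
2. *In every instance, the optimistic learner has complexity $C$ on $\mathcal U$, and all $u\in\mathcal U$ satisfy $P_{T,q}(u)\le P$.*
3. *Every randomized learner that sees the side information, $f_t(x_t)$ and $\nabla f_t(x_t)$ has*
$$\mathbb E\sup_{u\in\mathcal U}\mathrm{Reg}_T(u)=\Omega(\mathcal R_q).$$

*Proof Sketch.* Time is divided into $n\asymp Vk^5$ epochs of about $k\asymp k_\star$ rounds. In each epoch, a linear term of size $k^{-2}$ is slowly raised and lowered, which costs variation $k^{-5}$. This term pulls on a chain that hides a flat descent direction for the whole epoch.

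The side information is the best point among the directions revealed so far, and no learner can beat it by more than a negligible amount. The class $\mathcal U$ allows an offset of size $r$ in each epoch, so $C\asymp nr^2$. An offset along the hidden direction gains order $r/k$ per epoch. The total gain is $nr/k\asymp\sqrt{CVk^3}$. See Appendix C. ∎

The chain is Nesterov's (2018), and we hide it from randomized learners in the manner of Woodworth and Srebro (2016). We rescale its first coordinate to act as a lever. Without the lever, the linear term would need size $k^{-3/2}$ and the bounds would not match.

**Corollary 2.** *For $q>2$, no finite regret bound depending only on $(C,V,P)$ holds over all horizons and domains, even when $C=V=P=1$.*

## 6 Application to Online Ensembles

Suppose the side information is the advice $u_{t,1},\dots,u_{t,N}\in\mathcal X$ of $N\ge2$ arbitrary base learners. The meta learner may play anywhere in $\mathcal X$. Its *meta regret* is $\max_i\mathrm{Reg}_T(u_{1:T,i})$.

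**Theorem 3.** *Let $\log_2N\le V\le P$ and $T\ge3P^{6/5}V^{-1/5}$. Consider globally smooth losses with $V_T\le V$, and base learners of path length at most $P$. The minimax expected meta regret, in the worst case over domains, is*
$$\Theta\big(V^{1/5}P^{3/10}\sqrt{\ln N}\big).$$
*Under Assumption 2 alone, the upper bound grows by a factor $O(\log(2+P/V))$.*

Theorem 2 does not imply this lower bound, because its comparator class is infinite. To work with two base learners, we hide a rare wall at the end of the flat direction. Once per epoch, the base learners jump past the possible location of the wall and disagree. The slope between them has mean zero and variance of order $k^{-2}$, although the epoch uses only $k^{-5}$ of variation.

**Corollary 3.** *Let $P_T$ be the largest path length of a base learner, and let $\bar V=V_T+1+\ln N$. Without knowing $V_T$, $P_T$ or $T$, a meta learner can guarantee meta regret*
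$$O\Big(\sqrt{\ln N}\,\big(\sqrt{\bar V}+\bar V^{1/5}P_T^{3/10}\big)\Big)$$
*for globally smooth losses. Under Assumption 2 alone, the bound grows by a factor $O(\log(2+P_T))$.*

Both results are proved in Appendix D. For $N=2$ and $V_T\le1$, one gradient per round gives meta regret $\Theta(P^{3/10})$, whereas the extra query of Zhao et al. (2020) gives $O(1)$.

## 7 Conclusion

We determined the optimal charge for comparator movement in an optimistic-to-gradient-variation reduction, for every power $q\ge1$ of the increments. Several questions remain open:

- Is the factor $\kappa$ necessary when smoothness holds only on $\mathcal X$?
- What are the rates in fixed dimension, or when the side information is known in advance?
- Can the general reduction be tuned without the budgets, as it can for ensembles?
- For two base learners with a squared-path-length budget $S$, our bounds place the exponent of $S$ in $[3/10,3/8]$. What is its exact value?

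## Appendix A. Omitted Details in Section 3

**Proof of Proposition 1.** The vector $\ell_T$ affects no decision, so we may set $e_{T+1}=0$. Note also that $e_1=0$, and that $\|e_t\|\le1$ because $a_{t-1}\in\mathcal X$. Let
$$W=\sum_{t=1}^T\|e_t-e_{t+1}\|^2=2M-2\sum_{t=2}^T\langle e_t,e_{t-1}\rangle\le4M.$$
Adding (2) for the two copies gives
$$\sum_t\langle\ell_t,y_t-u_t\rangle\le\frac{2C}\lambda+2\lambda\sum_t\|g_t-m_t\|^2+2\lambda\beta^2W. \tag{5}$$
Summation by parts gives
$$\sum_{t=1}^T\langle e_t-e_{t+1},y_t-u_t\rangle=\sum_{t=2}^T\langle e_t,y_t-y_{t-1}\rangle-\sum_{t=2}^T\langle e_t,u_t-u_{t-1}\rangle. \tag{6}$$

Since $y_t-y_{t-1}=e_t-(1-1/k)e_{t-1}$, the first sum on the right equals
$$\frac Mk+\Big(1-\frac1k\Big)\frac W2\ \ge\ \frac M{2k}+\frac W8 .$$
Each term of the second sum is at most $\|u_t-u_{t-1}\|$. It is also at most $\|e_t\|^2/(4k)+k\|u_t-u_{t-1}\|^2$. Hence (6) is at least $M/(4k)+W/8-H_k(u)$.

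Subtract $\beta$ times (6) from (5), and use $2\lambda\beta^2\le\beta/8$. ∎

## Appendix B. Omitted Details in Section 4

### B.1 Two Auxiliary Lemmas

The first lemma is the standard bound for optimistic follow-the-regularized-leader (cf. Rakhlin and Sridharan, 2013), with one negative term retained.

**Lemma 1.** *Let $\psi\ge0$ be $1$-strongly convex on a compact convex set, for a norm with dual $\|\cdot\|_*$. Let $0<\mu_0\le\dots\le\mu_n$, and let $z_i$ minimize $\langle m_i+\sum_{s<i}\ell_s,z\rangle+\mu_i\psi(z)$ over the set. For every $w$ in the set,*
$$\sum_{i=1}^n\langle\ell_i,z_i-w\rangle\le\mu_n\psi(w)-\sum_{i=1}^n(\mu_i-\mu_{i-1})\psi(z_i)+\frac1{2\mu_0}\sum_{i=1}^n\|\ell_i-m_i\|_*^2 .$$

**Proof.** Let $F_i=\langle\sum_{s\le i}\ell_s,\cdot\rangle+\mu_i\psi$. The point $z_i$ minimizes the $\mu_0$-strongly convex function $F_i-\langle\ell_i-m_i,\cdot\rangle$. Hence
$$\min F_i\ge F_i(z_i)-\|\ell_i-m_i\|_*^2/(2\mu_0).$$
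Also $F_i(z_i)\ge\min F_{i-1}+\langle\ell_i,z_i\rangle+(\mu_i-\mu_{i-1})\psi(z_i)$. Sum over $i$, and use $\min F_0\ge0$ and $\min F_n\le F_n(w)$. ∎

**Lemma 2.** *For every loss $f=f_t$ and all $x,x'\in\mathcal X$,*
$$\|\nabla f(x)-\nabla f(x')\|^2\le2\kappa\,\mathcal D_f(x',x)+k^{-3}\|x-x'\|^2 .$$

**Proof.** For globally smooth $f$, this follows from Nesterov (2018, Theorem 2.1.5), even without the last term.

In general, a convex function with a $1$-Lipschitz gradient on an open convex set satisfies
$$\|\nabla f(z)-\nabla f(z')\|^2\le\langle\nabla f(z)-\nabla f(z'),z-z'\rangle$$
on that set (Pérez-Aros and Vilches, 2021). By continuity, this holds on $\mathcal X$.

Let $z_i=x'+2^{-i}(x-x')$ and $\varphi(s)=\mathcal D_f(x'+s(x-x'),x)$. The function $\varphi$ is convex, with $\varphi(1)=\varphi'(1)=0$. Therefore
$$\sum_{i=1}^\kappa\|\nabla f(z_{i-1})-\nabla f(z_i)\|^2\le\sum_{i=1}^\kappa2^{-i}\big(\varphi'(2^{1-i})-\varphi'(2^{-i})\big)\le\int_0^1s\,d\varphi'(s)=\mathcal D_f(x',x).$$
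Cauchy–Schwarz gives $\|\nabla f(x)-\nabla f(z_\kappa)\|^2\le\kappa\mathcal D_f(x',x)$. Smoothness gives $\|\nabla f(z_\kappa)-\nabla f(x')\|^2\le4^{-\kappa}\|x-x'\|^2$. Combine these bounds and use $2\cdot4^{-\kappa}\le k^{-3}$. ∎

### B.2 The Cost of Averaging

Let $J=\lceil T/k\rceil$ and $b_0=x_0$. For the analysis, set $(x_t,f_t)=(x_0,f_1)$ for $t\le0$ and $(x_t,f_t)=(x_T,f_T)$ for $t>T$. For $0\le j\le J$, define
$$w_j=\frac1k\sum_{s\in I_{j+1}}x_s,\qquad Z_j=\sum_{t\in I_j\cup I_{j+1}}\|x_t-b_j\|^2,\qquad Z=\sum_{j=0}^JZ_j.$$
Thus $w_j$ is the average decision in the *next* block. Write $j(t)$ for the index of the block containing $t$, and let
$$\delta_t=f_t(x_{t-1})-f_t(x_t),\qquad U=\sum_{t=1}^T\|v_t-b_{j(t)}\|^2.$$

**Lemma 3.** $\displaystyle\sum_{t=1}^T\delta_t\le\frac1k\sum_{t=1}^T\langle g_t,x_t-w_{j(t)}\rangle+2+\sqrt{12V_TZ}.$

**Proof.** Let $\Lambda_t=\sum_{i\le t}\delta_i$ and $\sigma_i=\sup_{\mathcal X}\|\nabla f_{i+1}-\nabla f_i\|$. Fix $t\in I_j$ and $s\in I_{j+1}$, and put $\tilde f_i=f_i-f_i(x_s)$. Telescoping and convexity give
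$$\Lambda_s-\Lambda_t=\tilde f_t(x_t)+\sum_{i=t}^{s-1}(\tilde f_{i+1}-\tilde f_i)(x_i)\le\langle\nabla f_t(x_t),x_t-x_s\rangle+\sum_{i\in I_j\cup I_{j+1}}\sigma_i\|x_i-x_s\|.$$

Average over $t$ and $s$, and sum over $j=0,\dots,J$. The left side telescopes to $\Lambda_T$. At most $2k$ of the indices $t$ lie outside $[T]$, and each contributes at most $1/k$ through the inner product.

For the last term, we have
$$\sum_j\sum_{i\in I_j\cup I_{j+1}}\sigma_i^2\le2V_T,\qquad\frac1k\sum_{s\in I_{j+1}}\sum_{i\in I_j\cup I_{j+1}}\|x_i-x_s\|^2\le2Z_j+4Z_j .$$
By Cauchy–Schwarz, its total is at most $\sqrt{12V_TZ}$. ∎

**Lemma 4.** $Z\le56M+6(p/k)^2U+3k$.

**Proof.** By (3) and Cauchy–Schwarz, every $t$ with $(j-1)k\le t\le\min\{jk,T\}$ satisfies $\|a_t-b_j\|^2\le k^{-1}\sum_{s\in I_j\cap[T]}\|e_s\|^2$. Consequently
$$\sum_{t=1}^T\|a_{t-1}-b_{j(t)}\|^2\le M,\qquad k\sum_{j=0}^{J-1}\|b_{j+1}-b_j\|^2\le M. \tag{7}$$

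Let $r_t=x_t-a_{t-1}$, with $r_0=e_0=0$. Step 3 of the algorithm gives
$$(1+p+p/k)\,r_t=e_t+p\,r_{t-1}-(p/k)\,e_{t-1}+(p/k)(v_t-a_{t-1}).$$
Apply the triangle inequality in $\ell_2$ over $t\in[T]$, and move the term $p\,r_{t-1}$ to the left. With (7), this gives
$$\Big(\sum_t\|r_t\|^2\Big)^{1/2}\le\sqrt M+\frac pk\big(\sqrt U+\sqrt M\big).$$
Since $p\le k$, another use of (7) yields
$$Y:=\sum_{t=1}^T\|x_t-b_{j(t)}\|^2\le\Big(3\sqrt M+\frac pk\sqrt U\Big)^2\le18M+2(p/k)^2U .$$

For $t\in I_{j+1}\cap[T]$, use $\|x_t-b_j\|^2\le2\|x_t-b_{j+1}\|^2+2\|b_{j+1}-b_j\|^2$. The terms of $Z$ with $t\in[T]$ then sum to at most $3Y+2M$. The terms with $t\le0$ vanish, and those with $t>T$ sum to at most $3k$. ∎

### B.3 Proof of Proposition 2

Let
$$E=\sum_{t=1}^T\|g_t-g_{t-1}\|^2,\qquad B=\sum_{t=1}^T\mathcal D_{f_t}(x_{t-1},x_t),\qquad\omega=\kappa^2\lambda/k^3.$$
Step 3 gives $x_t-y_t=p(x_{t-1}-x_t)+(p/k)(v_t-x_t)$. Also $\langle g_t,x_{t-1}-x_t\rangle=\delta_t-\mathcal D_{f_t}(x_{t-1},x_t)$. Lemma 3 therefore yields
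$$\sum_t\langle g_t,x_t-y_t\rangle\le-pB+\frac pk\sum_t\langle g_t,v_t-w_{j(t)}\rangle+2p+p\sqrt{12V_TZ}. \tag{8}$$

Apply Lemma 1 in each block, with $\psi=\frac12\|\cdot-b_j\|^2$ and $\mu_i=6\kappa(k+i)/k^2$. Since $\|w_j-b_j\|^2\le Z_j/k$ and $p=12\kappa\lambda$,
$$\frac pk\sum_t\langle g_t,v_t-w_{j(t)}\rangle\le72\omega Z-36\omega U+\lambda E. \tag{9}$$

Next, insert $\nabla f_t(x_{t-1})$ into each term of $E$. Lemma 2 and the bound $\sum_t\|x_t-x_{t-1}\|^2\le4Z$ give $E\le2(1+V_T)+4\kappa B+8Z/k^3$. Hence
$$3\lambda E\le6\lambda(1+V_T)+pB+24\omega Z. \tag{10}$$

Finally, AM–GM gives $p\sqrt{12V_TZ}\le21(\lambda k^3V_T+\omega Z)$. Combining this with (8)–(10),
$$\sum_t\langle g_t,x_t-y_t\rangle+2\lambda E\le27\lambda k^3V_T+30\kappa\lambda+117\omega Z-36\omega U.$$
Now apply Lemma 4. The coefficient of $U$ is negative because $p/k\le12/1024$. The coefficient of $M$ is $6552\,\omega\le2^{13}\omega=\beta/(4k)$. The remaining constant is $30\kappa\lambda+351\omega k\le381\kappa^2\lambda$. ∎

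### B.4 Proofs of Theorem 1 and Corollary 1

The parameters satisfy $\lambda\beta\le2^{-5}$, so Proposition 1 applies. Adding Proposition 2 and using convexity proves Theorem 1.

For Corollary 1, we have $C\le P=Vk_\star^{6-q}\le Vk_\star^5$. Hence $\lambda\le k/(1024\kappa)$, as required. Since $\min\{\Delta,k\Delta^2\}\le k^{q-1}\Delta^q$ for $\Delta\ge0$,
$$H_k(u)/k^2\le k^{q-3}P\le Vk_\star^3 .$$
Also $k^3V_T\le8Vk_\star^3$ and $1\le Vk_\star^3$. Substituting into Theorem 1 gives $O(\kappa\sqrt{CVk_\star^3})$. ∎

## Appendix C. Omitted Details in Section 5

### C.1 The Losses

We work on a ball of radius $2$ and rescale afterwards. Fix integers $k,n\ge1$ with $n(2k+1)\le T$, and set
$$K=1024k,\qquad\theta=\tfrac12K^{-3/2},\qquad\alpha=\theta/\sqrt K=\tfrac12K^{-2},\qquad\pi=8\alpha .$$
The parameters $0<\rho\le1/(8\sqrt K)$ and $d_0$ are chosen in Lemma 5.

**Random variables.** There are $n$ epochs. Each has its own unit vectors $\nu_1,\dots,\nu_K$ and its own bit $\xi\sim\mathrm{Bernoulli}(\pi)$. Each of the $nK$ vectors occupies a separate set of $d_0$ coordinates, where its entries are uniform in $\{\pm d_0^{-1/2}\}$. All entries and bits are independent.

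**Coordinates.** For a given epoch and a point $x$, write
$$z_1=\langle\nu_1,x\rangle/\sqrt K,\qquad z_i=\langle\nu_i,x\rangle\quad(i\ge2),\qquad s=K^{-1/2}\sum_{i=1}^Kz_i .$$
Conversely, let $[z]$ be the point in the span of the epoch's vectors that has coordinates $z$. Then $\|[z]\|\le\sqrt{2K}\,\|z\|_\infty$.

**Functions.** Epoch $l$ contributes the nonnegative convex function
$$h_l(x)=\frac12\sum_{i<K}(z_i-z_{i+1}-2\rho)_+^2+\Psi_\xi(s),$$
where
$$\Psi_\xi(s)=\tfrac12\big(s-\tfrac12\big)_+^2+\xi\int_{-\infty}^s\min\big\{(r-\tfrac14)_+,\tfrac18\big\}\,dr .$$
Each epoch lasts $2k+1$ rounds. In its $j$-th round, let
$$\tau_j=\frac{\min\{j,\,2k+2-j\}}{k+1},\qquad\vartheta=\theta\tau_j,\qquad f_t(x)=\sum_{l=1}^nh_l(x)-\vartheta z_1,$$
where $z_1$ belongs to the current epoch. After the last epoch, $f_t=\sum_lh_l$.

**Regularity.** The functions $h_l$ are $5$-smooth, are minimized at $0$, and act on orthogonal subspaces. So $f_t$ is globally $5$-smooth, and its gradient has norm at most $11$ on the ball. The linear term has gradient $-\alpha\tau_j\nu_1$, so
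$$V_T\le n(2k+1)\Big(\frac{2\alpha}{k+1}\Big)^2\le\frac n{k^5}. \tag{11}$$

**Rescaling.** Replacing $f_t$ by $f_t(16\,\cdot)/1280$ on the ball of radius $1/8$ gives Assumptions 1 and 2. This divides distances by $16$ and regret by $1280$. It increases neither $V_T$ nor the complexity $C$.

### C.2 Reference Points

For $\gamma\ge0$ we have $\frac12r_+^2\ge\gamma r-\gamma^2/2$. Apply this to the $i$-th link of the current chain with $\gamma_i=\vartheta\mathbf 1\{i\le j\}$, and separately with $\gamma_i=\vartheta(1-i/K)$. Since $2K\theta\le1$, we obtain, for all $x$,
$$f_t(x)\ge-\vartheta z_{j+1}-j\vartheta^2/2-\rho, \tag{12}$$
$$f_t(x)\ge\Psi_\xi(s)-\alpha\tau_js-\Gamma\vartheta^2/2-\rho,\qquad\Gamma=\sum_{i<K}(1-i/K)^2. \tag{13}$$

We use two kinds of points that nearly attain these bounds. The first is
$$c_t=\big[(\vartheta(j+1-i)_+)_{i\le K}\big].$$
Its $s$-coordinate is at most $1/8$, and $f_t(c_t)\le-j\vartheta^2/2$. The formula gives $0$ at $j=0$ and at $j=2k+2$. When $j$ increases by one, each coordinate changes by at most $3\theta$, so $c_t$ moves by at most $3/K$. In particular, $\|c_t\|\le1$.

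For the second, define $\zeta\in\mathbb R^K$ by $\zeta_i-\zeta_{i+1}=1-i/K$ and $\sum_i\zeta_i=0$. Then $\|\zeta\|_\infty\le K/2$. For $s\in[0,1]$, let
$$\phi_t(s)=[\vartheta\zeta+s\mathbf 1/\sqrt K].$$
This point lies in the ball. The links are unchanged by a shift along $\mathbf 1$, so
$$f_t(\phi_t(s))=\Psi_\xi(s)-\alpha\tau_js+\chi_t, \tag{14}$$
where $\chi_t\le-\Gamma\vartheta^2/2$ depends on neither $s$ nor $\xi$.

We consider two schedules.

- In **Schedule I**, every round of an epoch is a *search* round.
- In **Schedule II**, rounds $j\le k$ are search rounds, round $k+1$ is a *test* round, and the remaining rounds are *release* rounds.

The following table defines a reference point $\bar u_t$ and the variables regarded as *revealed* at the start of round $t$.

| Round | Reference point $\bar u_t$ | Revealed variables of the current epoch |
|---|---|---|
| Search | $c_t$ | $\nu_1,\dots,\nu_j$ |
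| Test | $\phi_t(7/16)$ | $\nu_1,\dots,\nu_K$ |
| Release | $\phi_t(\frac12-\frac\xi4+\alpha\tau_j)$ | $\nu_1,\dots,\nu_K,\xi$ |

All variables of earlier epochs are revealed, and no variables of later epochs are. After the last epoch, $\bar u_t=0$.

**Lemma 5.** *Fix $\varepsilon>0$ and either schedule. Suppose the side information in each round is a function of the revealed variables. There are $\rho$ and $d_0=\mathrm{poly}(T,1/\varepsilon)$ for which every randomized learner satisfies*
$$\mathbb E\sum_tf_t(x_t)\ge\mathbb E\sum_tf_t(\bar u_t)-\varepsilon .$$

**Proof.** Let $\mathcal F_t$ be generated by the learner's random seed and the variables revealed at round $t$. Form $\hat f_t$ from $f_t$ by deleting the functions $h_l$ of later epochs. In a search round, also delete $\Psi_\xi$ and the links $i>j$ of the current epoch. Then $\hat f_t$ is $\mathcal F_{t+1}$-measurable.

Run the learner with the true side information, but with values and gradients taken from $\hat f_t$. Its decisions $\hat x_t$ are $\mathcal F_t$-measurable.

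Let $\mathcal G$ be the event that $|\langle\nu,\hat x_t\rangle|\le\rho$ for every $t$ and every vector $\nu$ not yet revealed at round $t$. Such a vector is independent of $\mathcal F_t$. Hoeffding's inequality therefore gives
$$\Pr(\mathcal G^c)\le2TnK\,e^{-d_0\rho^2/8}.$$
On $\mathcal G$, every deleted link has $z_i-z_{i+1}\le2\rho$. Every deleted $\Psi_\xi$ has $s\le2\sqrt{3k/K}+\rho\sqrt K\le1/4$. So all deleted terms have zero value and zero gradient at $\hat x_t$. By induction, $x_t=\hat x_t$ for all $t$ on $\mathcal G$.

We claim that $\mathbb E[f_t(\hat x_t)-f_t(\bar u_t)\mid\mathcal F_t]\ge-\rho$ in every round.

- In a search round, $\mathbb E[z_{j+1}\mid\mathcal F_t]=0$ at $\hat x_t$. The claim follows from (12).
- In a test round, $\tau_j=1$ and $\xi$ is independent of $\mathcal F_t$. The convex function $\mathbb E\Psi_\xi(s)-\alpha s$ has derivative $\pi/8-\alpha=0$ on $[3/8,1/2]$. The claim follows from (13) and (14).
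- In a release round, $\frac12-\frac\xi4+\alpha\tau_j$ minimizes $\Psi_\xi(s)-\alpha\tau_js$. Again use (13) and (14).
- After the last epoch, $f_t\ge0=f_t(0)$.

Each loss varies by at most $44$ on the ball. The total error is thus at most $T\rho+44T\Pr(\mathcal G^c)$. Choose $\rho\le\varepsilon/(2T)$, and then choose $d_0$ large enough. ∎

### C.3 Proof of Theorem 2

Take $k=\lfloor k_\star\rfloor$ and $n=\lfloor Vk^5\rfloor$. Then $n(2k+1)\le T$, and (11) gives $V_T\le V$. Also $C\le P\le32Vk^5\le64n$.

Use Schedule I, with side information $c_t$. Let $r=\frac14\sqrt{\min\{1,C/n\}}$. The class $\mathcal U$ consists of the sequences that equal $c_t+\tau_jo_l$ in round $j$ of epoch $l$, where $\|o_l\|\le r$, and that equal $0$ after the last epoch.

**Complexity.** In each epoch, apply Lemma 1 to the offset $o$, with $\psi=\frac12\|o\|^2$, $\mu_i=1/\lambda$, losses $\tau_j\ell_t$ and hints $\tau_jm_t$. The total regret is at most
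$$\frac{nr^2}{2\lambda}+\frac\lambda2\sum_t\|\ell_t-m_t\|^2 .$$
Thus (2) holds.

**Movement.** Within an epoch, a comparator moves by at most $3/K+r/(k+1)\le1/(2k)$ per round. Between epochs it moves by at most $1/k$, by the triangle inequality through the origin. Hence
$$P_{T,q}\le3nk^{1-q}\le3Vk^{6-q}\le3P.$$
After rescaling, $P_{T,q}\le P$.

**Regret.** In each epoch choose $o_l=[(r/2)\mathbf 1/\sqrt K]$, which has norm at most $r$. This offset leaves all links unchanged and keeps $s\le1/4$. Therefore
$$f_t(c_t)-f_t(u_t)=\alpha r\tau_j^2/2 .$$
Since $\sum_j\tau_j=k+1$, Cauchy–Schwarz gives $\sum_j\tau_j^2\ge k/2$. The comparator thus beats the reference sequence by at least
$$n\alpha rk/4=\Omega(\sqrt{Cn}/k)=\Omega(\mathcal R_q).$$
As $\mathcal R_q\ge1$, Lemma 5 with a small absolute constant $\varepsilon$ completes the proof. ∎

### C.4 Proof of Corollary 2

Fix $\Lambda,R\ge1$. Apply Theorem 2 with exponent $2$, $C=V=R^2$ and $P=\Lambda R^2$. Shrink the domain by a factor $R$, and replace $f_t$ by $R^{-2}f_t(R\,\cdot)$.

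Both assumptions still hold, and the variation is at most $1$. Running $\mathcal A_{R\lambda}$ and dividing its outputs by $R$ gives complexity $1$. The squared path length is at most $\Lambda$, and every move is at most $1/R$. Hence $P_{T,q}\le\Lambda R^{2-q}\le1$ for large $R$. The regret is $\Omega(\Lambda^{3/8})$, and $\Lambda$ is arbitrary. ∎

## Appendix D. Proofs for Section 6

### D.1 Proof of Theorem 3

**Upper bound.** Apply Lemma 1 on the simplex, with the $\ell_1$ norm, $\psi(w)=\ln N+\sum_iw_i\ln w_i$ and $\mu_i=1/\lambda$. Give base learner $i$ the loss $\langle\ell_t,u_{t,i}-u_{t,1}\rangle$ and the hint $\langle m_t,u_{t,i}-u_{t,1}\rangle$. The weighted average of the advice then satisfies (2) with $C=\max\{1,\ln N\}$. Apply Corollary 1 with $q=1$.

**Lower bound.** Let
$$k=\lfloor(P/V)^{1/5}\rfloor,\qquad m=\lfloor\log_2N\rfloor,\qquad n_0=\lfloor Vk^5/m\rfloor,\qquad n=mn_0 .$$
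Then $n_0\ge k^5$ and $Vk^5/2\le n\le Vk^5$. So the epochs fit in the horizon, and $V_T\le V$.

Use Schedule II, and split the epochs into $m$ stages of $n_0$ epochs. Index the base learners by $\varsigma\in\{\pm1\}^m$, adding duplicates if $N>2^m$. In the test rounds of stage $i$, base learner $\varsigma$ advises $\phi_t((7+\varsigma_i)/16)$. In all other rounds it advises $\bar u_t$. The advice is a function of the revealed variables.

In one epoch, a base learner travels at most $1$ during the search rounds and at most $1$ during the release rounds. It also makes three jumps of length at most $4$: into the epoch, into the test round, and out of the test round. The final return to the origin costs at most $2$. Its path length is therefore at most $16n$, which becomes at most $n\le P$ after rescaling.

By (14), a test round satisfies
$$f_t\big(\phi_t((7+\varsigma_i)/16)\big)-f_t(\bar u_t)=\varsigma_i(\xi-\pi)/128 .$$
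Let $X_i$ be the sum of $\xi-\pi$ over the epochs of stage $i$. The best base learner beats the reference sequence by $\sum_i|X_i|/128$.

The variance $\sigma^2=n_0\pi(1-\pi)$ of $X_i$ is at least $2^{-19}$, and $\mathbb EX_i^4\le3\sigma^4+\sigma^2$. Hölder's inequality gives
$$\mathbb E|X_i|\ge\frac{\sigma^3}{(\mathbb EX_i^4)^{1/2}}=\Omega(\sigma)=\Omega(\sqrt{n_0}/k).$$
By Lemma 5 with a small absolute constant $\varepsilon$, the expected meta regret is
$$\Omega(m\sqrt{n_0}/k)=\Omega(\sqrt{mVk^3})=\Omega\big(V^{1/5}P^{3/10}\sqrt{\ln N}\big).\qquad∎$$

### D.2 Proof of Corollary 3

Let $C=1+\ln N$, and start with the guesses $\hat V=\hat P=C$. Run the meta learner above with these budgets, and restart it in two situations.

1. If, after new advice arrives, some base learner's total path length exceeds $\hat P$, double $\hat P$ and restart before playing.
2. If, after a round, the linearized regret of the current phase against some base learner exceeds the explicit bound from Appendix B.4, double $\hat V$. Then replace $\hat P$ by $\max\{\hat P,\hat V\}$ and restart.

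Both tests use observed quantities only. Corollary 1 holds on every prefix of a phase, so the second test fires only if $V_T>\hat V$. Hence $\hat V\le2\bar V$ and $\hat P\le\max\{2P_T,\hat V\}$ at all times.

A round adds at most $1$ to the linearized regret, so each phase contributes $O(\kappa\sqrt C\,\hat V^{1/5}\hat P^{3/10})$. In every phase, $\kappa=1$ for globally smooth losses and $\kappa=O(\log(2+P_T))$ otherwise. Each restart multiplies $\hat V^{1/5}\hat P^{3/10}$ by at least $2^{1/5}$. Summing the geometric series proves the claim. ∎
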